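# Noise Levels in Place of a Common Clock: Reconstructing Recursive Networks From Unsynchronized Records

Claude

*Autonomous unpublished manuscript*

***Abstract*—Granger causality and its mixed-delay extension to networks with direct feedthroughs assume that all signals are recorded with one clock. The hypothesis behind the extension, a delay in every feedback loop, does not refer to a clock. We ask what can be reconstructed when each record is shifted by an unknown, constant number of samples. We consider fully observed, stable linear networks with rational spectra, mutually uncorrelated noises, and a delay in every loop. Suppose that upper bounds on the noise levels (innovation variances) are given. We prove that the network is determined, up to time shifts and the normalization of self-loops, if and only if each bound exceeds the true level by less than an explicit margin. In that case, an algorithm recovers every link and its orientation from at most $(R+1)n(n+1)/2$ Wiener filters, where $n$ is the number of nodes and $R$ is the unknown spread of the shifts. No faithfulness assumption is used. The bounds need not be supplied when the levels are equal, or when the signals are conditionally Poisson counts with linear intensities. For Gaussian records and a known bound on $R$, we also give a finite-sample guarantee.**

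***Index Terms*—Granger causality, retiming, stochastic processes, system identification, Wiener filtering.**

## NOTATION

- $y_j$, $x_j$: Output of node $j$ and its record.
- $\tau_j$, $R$: Clock offset of node $j$ and the spread $\max_j\tau_j-\min_j\tau_j$.
- $\Phi_x(z)$: Power spectral density of $x$.
- $\frac1z$: Delay operator.
- $\langle\cdot,\cdot\rangle$: Covariance of two zero-mean random variables.
- $u=(j,t)$: Sample of node $j$ with time stamp $t$, whose value is $x(u)=x_j(t)$.
- $\mathcal X(C)$: Closed linear span of the values of a set $C$ of samples.
- $v(u\mid C)$: Squared distance of $x(u)$ from $\mathcal X(C)$.

## I. INTRODUCTION

Methods that infer the structure of a dynamic network from passive observations rely on the order of events in time. Granger causality [1] recovers the graph of a linear network whose links are all strictly causal [2]. Dimovska and Materassi [3] weakened this requirement to *recursiveness*, which asks for one strictly causal transfer function in each feedback loop. Their Mixed Delay (MD) algorithm searches over Wiener filters in which each signal is used with delay zero, with delay one, or not at all. With infinite data it reports no false links, but it may miss links and it leaves direct feedthroughs unoriented. Later methods obtain more under faithfulness assumptions [4]–[6] or for triangle-free graphs [7]. All of them assume a common clock.

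Recursiveness itself does not need one. Delaying a signal adds a delay to its incoming links and subtracts it from its outgoing links. This operation, known as retiming [8], can make a link noncausal, but it preserves the total delay of every loop. Recursiveness therefore survives unknown sensor latencies, while the guarantee of MD does not (see Section V). This suggests a question. If arbitrary delays may be mixed, which recursive networks explain the data, and what singles out the true one?

Timing errors have been studied from other angles. Random delays are known to create spurious links [9]. Shifted records are discussed in [10] for acyclic graphs with identifiable additive noise. For Hawkes processes, shifts are estimated by likelihood methods in [11], and bypassed with third-order integrated cumulants in [12].

A separate line of work identifies static acyclic models from equal or known noise variances [13], [14]. Ordering algorithms and conditions for unequal variances are given in [15], [16], and a version for counts in [17]. The closest dynamic result is [18], which requires an acyclic graph and noise spectra with known ratios at some frequency. If algebraic loops are allowed, equal variances do not in general suffice, even with a common clock [19].

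We borrow the comparison of conditional variances from [15], [16]. The algorithm of [16] grows a set that contains all of its own ancestors, starting from a source node. With synchronized series, one can start from the common past instead. With feedback and unknown offsets, neither starting point is available.

In this article, we show that no such starting point is needed. A threshold test on prediction errors, started from an arbitrary time stamp, creates no new missing ancestors and eventually supplies the old ones. This yields a necessary and sufficient condition for upper bounds on the noise levels to determine the network, and an algorithm that succeeds whenever the condition holds. We are not aware of an earlier result of this kind for networks with feedback and unknown offsets.

Section II introduces the models and describes all networks that explain given records. Section III proves the identifiability theorem. Section IV presents the algorithm and three extensions, Section V gives examples, and Section VI concludes.

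## II. PRELIMINARY NOTIONS

### A. Recursive Networks and Their Records

Transfer functions are real-rational with no poles on the unit circle. As in [3], *causal* means that the impulse response vanishes at negative times, so causal transfer functions are stable.

*Definition 1 (Admissible LDIM):* A linear dynamic influence model (LDIM) $y=H(z)y+e$, with zero-mean, wide-sense stationary signals, is admissible if

1. $\Phi_e$ is rational, diagonal, and positive definite on the unit circle;
2. $H$ and $(I-H)^{-1}$ are causal;
3. every directed loop, self-loops included, contains a strictly causal entry of $H$.

In [3], condition 2 is imposed on every principal submatrix as well. Our uniqueness statements thus cover the models of [3]. Our statements that other explanations exist refer to the larger class of Definition 1.

*Definition 2 (Explanation):* An explanation of the records $x$ is an admissible LDIM together with integers $\tau_1,\dots,\tau_n$ such that $x_j(t)=y_j(t-\tau_j)$.

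The existence of an explanation with given $H$, $\Phi_e$, and $\tau$ depends only on $\Phi_x$. We assume that one explanation, called the true one, generated the records. Then $\Phi_x$ is positive definite on the unit circle, so expansions in the samples have unique coefficients.

Write $e_j=G_j(z)\epsilon_j$, where $G_j$ and $G_j^{-1}$ are causal, $G_j(\infty)=1$, and $\epsilon_j$ is white. The variance $\sigma_j^2$ of $\epsilon_j$ is the *noise level* of node $j$. With $Z=\operatorname{diag}(z^{-\tau_j})$, $G=\operatorname{diag}(G_j)$, and $\varepsilon=Z\epsilon$, we have

$$A(z)x=\varepsilon,\qquad A=G^{-1}Z(I-H)Z^{-1}. \tag{1}$$

We say that two explanations are *the same network* if they have the same $A$.

*Observation 1:* The matrix $A$ determines every link $i\to j$, that is, every pair $i\ne j$ with $H_{ji}\neq0$. It also determines the shifted dynamics
$$-A_{ji}/A_{jj}=z^{\tau_i-\tau_j}H_{ji}/(1-H_{jj}).$$
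It does not separate a self-loop from the color of the noise, and in general it does not determine $\tau$. If $\tau$ is known, $A$ also shows which links have a direct feedthrough.

For a link $i\to j$, write
$$-A_{ji}=\beta_{ji}z^{-\delta_{ji}}+\text{terms with longer delays},\qquad \beta_{ji}\ne0 .$$
Thus $\beta_{ji}$ is the first nonzero coefficient of the impulse response of $H_{ji}$, and $\delta_{ji}$ is its delay plus $\tau_j-\tau_i$. The integer $\delta_{ji}$ may be negative, but its sum around every loop is at least one.

### B. Ancestors, Cuts, and Margins

Draw an arrow from $(j,t-1)$ to $(j,t)$, and from $(i,t-\delta_{ji})$ to $(j,t)$ for each link $i\to j$. Write $w\prec u$, and call $w$ a *strict ancestor* of $u$, if a nonempty path of arrows leads from $w$ to $u$.

The *true time* of $(j,t)$ is $t-\tau_j$. It never decreases along an arrow, and it stays constant only along direct feedthroughs, which form no loop. Hence $\prec$ is a strict partial order, invariant under time shifts. Row $j$ of (1) reads

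$$x(u)=\varepsilon(u)+\sum_{w\prec u}a_{uw}\,x(w),\qquad u=(j,t), \tag{2}$$

and the coefficient of $(i,t-\delta_{ji})$ is $\beta_{ji}$.

*Lemma II.1:* We have $\langle x(u),\varepsilon(w)\rangle=0$ unless $w\preceq u$. Moreover, $\langle x(u),\varepsilon(u)\rangle=\sigma_j^2$ for $u=(j,t)$.

*Proof:* See Appendix A. ■

The *closure* $\overline C$ of a set of samples consists of $C$ and all strict ancestors of its elements. We call $C$ *ancestral* if $\overline C=C$. By Lemma II.1,

$$w\notin\overline C\quad\Longrightarrow\quad\varepsilon(w)\perp\mathcal X(C). \tag{3}$$

A *cut* is a set $C=\{(j,t):t\le c_j\}$ with $c\in\mathbb Z^n$. Its *next samples* are the $n$ samples $(j,c_j+1)$, and $C+1$ denotes the cut with these added. For a next sample $u$, the number $v(u\mid C)$ is the error of a causal Wiener filter with mixed delays, so it can be computed from $\Phi_x$. The cuts
$$T_m=\{(j,t):t-\tau_j\le m\}$$
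are ancestral, but they are unknown to the observer.

*Definition 3 (Essential link and margin):* A link $i\to j$ is essential if every other chain from $i$ to $j$ has a strictly larger total delay. The margin of node $j$ is
$$\gamma_j=\min\{\beta_{ji}^2\sigma_i^2:\ i\to j\text{ is essential}\},$$
with $\gamma_j=\infty$ if no essential link enters $j$.

Offsets cancel when two chains with the same ends are compared, so the margins do not depend on $\tau$.

*Lemma II.2:* A link $i\to j$ is essential if and only if no sample lies strictly between $(i,t-\delta_{ji})$ and $(j,t)$ in the order $\prec$.

*Proof:* See Appendix B. ■

### C. Schedules

*Definition 4 (Schedule):* A schedule is a vector $d\in\mathbb R^n$ with $d_i-d_j\notin\mathbb Z$ for $i\neq j$. It orders the samples by their *positions* $t+d_j$. We write $P_d(u)$ for the cut of samples preceding $u$, and
$$s_j(d)=v(u\mid P_d(u)),\qquad u=(j,t),$$
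which does not depend on $t$. A schedule is *valid* for an explanation if its order extends $\prec$, that is, if $d_i-d_j<\delta_{ji}$ for every link.

A cut and a ranking $r_1,\dots,r_n$ of its next samples define the schedule $d_j=r_j/(n+1)-c_j-1$. This schedule adds the next samples in the ranked order and repeats periodically.

The following is a periodic version of the construction of a graphical model from an ordering of its variables (see [20]).

*Proposition II.3:*

a) If $d$ is valid for an explanation, then (2) is the Wiener filter predicting $x(u)$ from $P_d(u)$, and $\sigma_j^2=s_j(d)$. In particular, $d$ is valid for at most one network.

b) Every explanation has a valid schedule, and every schedule is valid for some explanation.

c) The noise levels of every explanation satisfy

$$\sum_j\log\sigma_j^2=\frac1{2\pi}\int_{-\pi}^{\pi}\log\det\Phi_x(e^{i\omega})\,d\omega. \tag{4}$$

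*Proof:* See Appendix C. ■

Thus the recursive networks that explain the records are exactly those obtained by mixing delays according to a schedule.

## III. MAIN RESULTS

We consider the following problem.

*Problem:* Given $\Phi_x$ and bounds $\theta_j\ge\sigma_j^2$ on the noise levels, determine the network without knowledge of the offsets.

We first show what a small prediction error implies for a cut that need not be ancestral (Lemma III.1). This gives a test for the validity of a schedule (Proposition III.2) and the exact condition for uniqueness (Theorem III.3). From now on, ancestors, margins, and validity refer to the true explanation unless stated otherwise.

### A. A Test for Releasing a Sample

*Lemma III.1:* Let $C$ be any cut, and let $u=(j,t)$ be one of its next samples.

a) If $C$ contains all strict ancestors of $u$, then $v(u\mid C)\le\sigma_j^2$. Equality holds if, in addition, $u\notin\overline C$.

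b) If $v(u\mid C)<\sigma_j^2+\gamma_j$, then $\overline{C\cup\{u\}}=\overline C\cup\{u\}$.

*Proof:* Part a) follows from (2) and (3).

For b), suppose that the conclusion fails. Then some strict ancestor of $u$ lies outside $\overline C$, and hence $u\notin\overline C$. There are finitely many such ancestors, so we can choose a maximal one, $p$.

A sample strictly between $p$ and $u$ would also lie outside $\overline C$, contradicting maximality. So there is no such sample, and an arrow joins $p$ to $u$. Since $(j,t-1)\in C$, we must have $p=(i,t-\delta_{ji})$ for a link $i\to j$. This link is essential by Lemma II.2.

By Lemma II.1, the only term on the right side of (2) that is correlated with $\varepsilon(p)$ is $\beta_{ji}x(p)$. Therefore
$$\langle x(u),\varepsilon(p)\rangle=\beta_{ji}\sigma_i^2,\qquad\langle x(u),\varepsilon(u)\rangle=\sigma_j^2 .$$
The variables $\varepsilon(p)$ and $\varepsilon(u)$ are orthogonal to each other and, by (3), to $\mathcal X(C)$. Bessel's inequality gives
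$$v(u\mid C)\ge\sigma_j^2+\beta_{ji}^2\sigma_i^2\ge\sigma_j^2+\gamma_j,$$
a contradiction. ■

A sample can pass the test in b) while some of its ancestors are missing, because its descendants may already be in the cut. The lemma says that those ancestors were missing from the cut before. The set $\overline C\setminus C$ never grows.

*Proposition III.2:* If $s_j(d)<\sigma_j^2+\gamma_j$ for all $j$, then $d$ is valid.

*Proof:* For real $r$, let $C_r$ be the cut of samples with position at most $r$. Start from $C_0$ and add the samples in the order of $d$. Lemma III.1(b) applies at each step, so
$$\overline{C_r}=\overline{C_0}\cup C_r\qquad\text{for all } r\ge0 .$$
The cut $C_0$ is contained in some $T_m$, and so is its closure. Hence $\overline{C_0}\subseteq C_r$ for all large $r$, and these cuts $C_r$ are ancestral.

Since $C_{r+1}$ is a time shift of $C_r$, every $C_r$ is ancestral. This means that the order of $d$ extends $\prec$. ■

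### B. The Exact Tolerance on the Noise Levels

*Theorem III.3:* Let $x$ be the records of an admissible LDIM with arbitrary integer offsets, and let $\theta_j\ge\sigma_j^2$ for all $j$. The true network is the only one that explains $x$ with noise levels at most $\theta_1,\dots,\theta_n$ if and only if

$$\theta_j<\sigma_j^2+\gamma_j\qquad\text{for all }j. \tag{5}$$

Moreover, for every essential link $i\to j$, there is an explanation that contains a link $j\to i$, has noise level $\sigma_j^2+\beta_{ji}^2\sigma_i^2$ at node $j$, and has levels no larger than the true ones at all other nodes.

*Proof:* Assume (5), and consider an explanation with levels at most $\theta$. By Proposition II.3, it has a schedule $d$ that is valid for it, and $s_j(d)\le\theta_j$. By Proposition III.2, $d$ is also valid for the true explanation. The two networks then coincide by Proposition II.3(a).

We next prove the last assertion, which implies the necessity of (5). Let $i\to j$ be essential, and put $u=(j,0)$ and $p=(i,-\delta_{ji})$. For $m$ smaller than the true time of $p$, define
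$$C=\big(\{w:w\prec u\}\setminus\{p\}\big)\cup T_m .$$
By Lemma II.2, $p$ is a maximal strict ancestor of $u$. Thus $C$ is an ancestral cut, and both $p$ and $u$ are next samples of $C$.

The sets $C\cup\{p\}$, $C\cup\{p,u\}$, and $C+1$ are ancestral too. Rank $p$ first, $u$ second, and the other next samples in an order compatible with $\prec$. This defines a valid schedule $d$. Let $d'$ be the schedule obtained by exchanging the ranks of $p$ and $u$.

For nodes $k\ne i,j$, the preceding cuts are unchanged, so $s_k(d')=\sigma_k^2$. For node $i$, the preceding cut grows, so $s_i(d')\le\sigma_i^2$. For node $j$, we have $P_{d'}(u)=C$. By (2) and (3), the residuals of $x(p)$ and $x(u)$ after projection onto $\mathcal X(C)$ are
$$\varepsilon(p)\qquad\text{and}\qquad\varepsilon(u)+\beta_{ji}\varepsilon(p).$$
Hence $s_j(d')=\sigma_j^2+\beta_{ji}^2\sigma_i^2$.

The two residuals are correlated, so the predictor of $x(p)$ from $C\cup\{u\}$ has a nonzero coefficient on $x(u)$. The explanation that Proposition II.3(b) attaches to $d'$ therefore has all the stated properties. ■

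Only the leading coefficients of essential links enter the margins. Cancellations between chains, which cause false negatives for MD, play no role.

*Observation 2:* Some information beyond $\Phi_x$ is always needed if the network has a link $i\to j$. Take a longest path of arrows from $(i,t-\delta_{ji})$ to $(j,t)$. One of its arrows joins different nodes, and Lemma II.2 shows that the corresponding link is essential. So the records admit a second network, even if all true links are strictly causal.

### C. Networks Whose Noise Levels Need Not Be Supplied

*Corollary III.4 (Homogeneous noise):* Let $x$ be as in Theorem III.3.

a) If the noise levels are equal, or have known ratios, then $\Phi_x$ determines the network.

b) The true network is the unique explanation minimizing the largest noise level if and only if $\max_j\sigma_j^2<\min_j(\sigma_j^2+\gamma_j)$.

*Proof:* For a), identity (4) determines the common factor, and we take $\theta_j=\sigma_j^2$. For b), take $\theta_j=\max_k\sigma_k^2$ in Theorem III.3. ■

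For counts, the noise levels can be read from the individual records. The moment identity below is the one underlying [17].

*Corollary III.5 (Count networks):* Let $N_1,\dots,N_n$ be jointly stationary counts with positive means and finite variances, and let $H$ satisfy conditions 2 and 3 of Definition 1. Order the counts by time, and within each time step compatibly with the direct feedthroughs. Suppose that, given all earlier counts, $N_j(t)$ has mean
$$m_j(t)=\mu_j+\sum_i(H_{ji}N_i)(t)$$
and variance $m_j(t)+\nu_jm_j(t)^2$, with $\nu_j\ge0$ known. Then the means and the spectrum of the unsynchronized records determine the network.

The Poisson case is $\nu_j=0$, and negative binomial counts have $\nu_j>0$.

*Proof:* The variables $e_j=N_j-m_j$ are martingale differences in the given order. They are therefore white and mutually uncorrelated, and the centered counts satisfy $y=Hy+e$. From
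$$\sigma_j^2=E[m_j+\nu_jm_j^2],\qquad E[N_j^2]=E[m_j^2]+\sigma_j^2,$$
we obtain
$$\sigma_j^2=\frac{E[N_j]+\nu_jE[N_j^2]}{1+\nu_j}>0 .$$
This expression is unaffected by the offsets. Apply Theorem III.3 with $\theta_j=\sigma_j^2$. ■

## IV. NOISE FLOOR ALGORITHM

Call $\theta_j$ *tight* if $\sigma_j^2\le\theta_j<\sigma_j^2+\gamma_j$. The algorithm below releases a sample when its prediction error falls to its threshold. It resembles the firing rule of a marked graph [21], with the unknown graph replaced by a test on the data.

**Noise Floor($\Phi_x$, $\theta$)**

0. Let $C$ be the cut with $c=(0,\dots,0)$.
1. Begin a round by marking every node as waiting.
2. While some waiting node $j$ has $v((j,c_j+1)\mid C)\le\theta_j$, store the corresponding Wiener filter, increase $c_j$ by one, and unmark $j$.
3. If some node is still waiting, go to step 1.
4. Return the $n$ filters stored in this round.

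*Theorem IV.1:* Let $x$ be the records of an admissible LDIM, and let all thresholds be tight. For any choices made in step 2, the algorithm stops within $R+1$ rounds and returns the equations (2) of the true network. It computes at most $(R+1)n(n+1)/2$ Wiener filters and does not need to know $R$.

*Proof:* Let $C^0$ be the initial cut. By Lemma III.1(b), at every stage

$$\overline C=\overline{C^0}\cup C. \tag{6}$$

We claim that if the cut at the start of a round contains an ancestral cut $K$, then the cut at the end contains $K+1$. Otherwise, choose a minimal sample $u=(j,t)$ of $K+1$ that is missing at the end. Since $K+1$ is ancestral, all strict ancestors of $u$ are present. Since $(j,t-1)\in K$ was present at the start, node $j$ is still waiting and $u$ is its next sample. By Lemma III.1(a), $u$ passes the test, so the round cannot have ended. This proves the claim.

A common shift of the offsets changes nothing, so assume $0\le\tau_j\le R$. Then $T_{-R}\subseteq C^0\subseteq T_0$. If the algorithm has not stopped after $R$ rounds, the claim gives
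$$C\supseteq T_0\supseteq\overline{C^0}.$$
By (6), $C$ is ancestral. The claim with $K=C$ shows that the next round releases every node.

The final round, whenever it occurs, defines a schedule $d$ with $s_j(d)\le\theta_j$. This schedule is valid by Proposition III.2, so the stored filters are (2) by Proposition II.3(a). Scanning the waiting nodes at the start and after each release costs at most $n+(n-1)+\dots+1$ filters per round. ■

With synchronized records, one round suffices, and the algorithm is a threshold version of [16] applied to the innovations. The remaining rounds perform the synchronization.

### A. A Clock or a Noise Level for Each Node

The two kinds of information can be mixed.

*Corollary IV.2:* Consider an admissible LDIM and a known set $S$ of nodes with $\tau_a=0$ for all $a\in S$. Suppose that no chain of direct feedthroughs joins two distinct nodes of $S$. Suppose also that tight thresholds are known for the nodes outside $S$, together with an integer $B\ge\max_j|\tau_j|$. Then the network can be recovered with $O((B+1)n^2)$ Wiener filters.

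*Proof:* Start from the cut $C^0$ with $c_a=-1$ for $a\in S$ and $c_j=-B-1$ otherwise. Then $\overline{C^0}\subseteq T_{-1}$. As long as possible, release a next sample of a node $j\notin S$ that has $c_j<B$ and passes its test. Let $C$ be the final cut, and fix $a\in S$. By (6), $(a,0)\notin\overline C$.

Every strict ancestor of $(a,0)$ has time stamp at most $B$. Those belonging to nodes of $S$ have negative time stamps, by the assumption on feedthroughs, so they lie in $C^0$. A minimal strict ancestor missing from $C$ would therefore be a next sample that could still be released, by Lemma III.1(a). Thus none is missing.

Lemma III.1(a) now gives $v((a,0)\mid C)=\sigma_a^2$. Use this value as $\theta_a$ and apply Theorem IV.1. ■

When $S$ contains every node, the hypothesis says that all links are strictly causal, and the filters computed for $S$ are Granger's predictors.

### B. Large Offsets

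With exact noise levels, the dependence on $R$ can be made logarithmic. The reason is a monotonicity property, a periodic analog of the submodularity of Gaussian entropy used in [22]. Put $\lambda_j(d)=\log s_j(d)$.

*Theorem IV.3:* Any two schedules satisfy

$$(d'-d)^T\big(\lambda(d')-\lambda(d)\big)\le0. \tag{7}$$

If $n\geq2$, the noise levels are known exactly, and an integer $B\ge R$ is known, then the network can be recovered with $O\big(n^2\log(n(B+1))\big)$ Wiener filters.

*Proof:* See Appendix D. ■

This bound counts filters only, and not the cost of choosing them.

### C. Finite Data

Let $x$ be Gaussian, with $\phi I\preceq\Phi_x\preceq\kappa\phi I$ on the unit circle and $|\beta_{ji}|\ge b$ for every link. Let $B\ge R$ be a known integer. Suppose that each $x_j(t)$ can be predicted with error at most $\sigma_j^2+\eta$ from at most $k$ samples that have nonzero coefficients in (2) and time stamps at least $t-W$. For any $\eta>0$, this holds for large enough $k$ and $W$. It holds with $\eta=0$ for autoregressive models.

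Consider the window of $M=n(W+B+1)$ samples with time stamps in $[1-W,B+1]$. Estimate its covariance matrix by averaging over $N$ consecutive shifts of the window. Let $\hat v(u\mid C)$ be the smallest estimated error of a predictor that uses at most $k$ samples of $C$ in the window.

Run the algorithm with $\hat v$ in place of $v$. For each sample $u=(j,t)$ released in the final round, declare a link $i\to j$ if deleting all samples of node $i\neq j$ from the cut used for $u$ raises $\hat v$ above $\theta_j$.

*Theorem IV.4:* Under these assumptions, let $0<\rho,\alpha<1$, and suppose that for all $j$

$$(1+\rho)(\sigma_j^2+\eta)\le\theta_j<(1-\rho)(\sigma_j^2+\phi b^2). \tag{8}$$

If
$$N\ge\frac{64\kappa(k+1)}{\rho^2}\Big[(k+1)\log(9M)+\log\frac2\alpha\Big],$$
then, with probability at least $1-\alpha$, the procedure returns a valid schedule and exactly the true directed links.

*Proof:* See Appendix E. ■

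The choice $k=M$ gives ordinary least squares. For fixed $k$, $\kappa$, and $\rho$, the number $N$ is logarithmic in $n$, $W$, and $B$, at the price of a search over subsets.

## V. EXAMPLES

The following examples are analytical. In the first two, the noises are white with unit variance.

*A late sensor.* Let $y_1=e_1$, $y_2=y_1+e_2$, and $y_3=y_2+e_3$, with $\tau=(0,1,0)$. Every sample of $x_2$ available to MD at time $t$ is uncorrelated with $x_1(t)$ and $x_3(t)$. MD therefore reports a false link between nodes 1 and 3.

Now run Noise Floor with $\theta=(1,1,1)$, scanning the nodes in increasing order. In the first round, the errors are $1$, $1/2$, and $2$, so node 3 is held back. In the second round, all three errors equal $1$. The output is
$$x_2(t)=x_1(t-1)+\varepsilon_2(t),\qquad x_3(t)=x_2(t+1)+\varepsilon_3(t),$$
which is the true chain.

*A cancellation.* Replace the last equation by $y_3=y_2-y_1+e_3$. Then $y_1$ and $y_3$ are uncorrelated, and MD misses the link $1\to3$ even with a common clock. This is the counterexample of [7], where the competing network has noise levels $(1,1/2,2)$.

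Here $\gamma_1=\infty$ and $\gamma_2=\gamma_3=1$. Any thresholds in $[1,2)$ recover all three links, for any offsets. The competing network sits exactly at the boundary of (5).

*The benchmark of [3].* This four-node network has feedback loops, self-loops, and direct feedthroughs. All its links are essential except $1\to4$, whose delay is matched by the chain $1\to3\to4$. The margins are as follows.

| Node $j$ | $\sigma_j^2$ | Link attaining the margin | $\gamma_j$ |
|---|---|---|---|
| 1 | 0.16 | $4\to1$ | 0.011025 |
| 2 | 0.09 | $4\to2$ | 0.0225 |
| 3 | 0.16 | $2\to3$ | 0.018225 |
| 4 | 0.09 | $3\to4$ | 0.0576 |

The noise levels may thus be overestimated by any amounts below about 6.9%, 25%, 11.4%, and 64%, respectively. Within this range, all six links are recovered and oriented, whatever the offsets. If any bound reaches its limit, a second network satisfies all the bounds.

## VI. CONCLUSION

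Every way of mixing delays turns a set of records into a recursive network. We have determined exactly how tightly the noise levels must be bounded to select the true one, and have given an algorithm that succeeds throughout that range. For equal noise levels and for linear Poisson networks, the records themselves supply the required bounds.

The results assume constant integer offsets, no hidden nodes, and no measurement noise. Fractional offsets, drifting clocks, and partial observation remain open.

## APPENDIX

### A. Proof of Lemma II.1

Fix $w$. Since $(I-H)^{-1}G$ is causal, $\langle x(u),\varepsilon(w)\rangle=0$ whenever $u$ has a smaller true time than $w$.

List the remaining samples by true time, breaking ties compatibly with $\prec$, and use induction on this list. If $w\not\preceq u$, then $w\not\preceq w'$ for every $w'\prec u$. Every term on the right side of (2) is then orthogonal to $\varepsilon(w)$, which proves the first statement. The second follows from the first and (2).

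### B. Proof of Lemma II.2

Suppose that another chain from $i$ to $j$ has total delay at most $\delta_{ji}$. Append to it as many arrows of the form $(j,s-1)\to(j,s)$ as are needed to reach total delay $\delta_{ji}$. This gives a path of at least two arrows from $(i,t-\delta_{ji})$ to $(j,t)$.

Conversely, such a path projects to a walk from $i$ to $j$ of total delay $\delta_{ji}$. Delete its steps within a single node and its loops. Each deletion lowers the delay by at least one. The remaining chain either has delay less than $\delta_{ji}$, or has delay $\delta_{ji}$ and at least two links. In both cases the link is not essential.

### C. Proof of Proposition II.3

a) The cut $P_d(u)$ is ancestral, contains all strict ancestors of $u$, and omits $u$. By (2) and (3), the prediction residual is $\varepsilon(u)$. The coefficients of the predictor are unique, so they determine $A$.

b) Given an explanation, rank the nodes by $r_j\in\{1,\dots,n\}$ compatibly with the direct feedthroughs. Then $d_j=-\tau_j+r_j/(n+1)$ is valid.

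Conversely, given a schedule, write $d_j=-\tau_j+f_j$ with $\tau_j\in\mathbb Z$ and distinct $f_j\in[0,1)$. Set $y_j(t)=x_j(t+\tau_j)$. We use the canonical spectral factorization [23]: a rational spectrum that is positive definite on the unit circle equals $F\Sigma F^*$, where $F$ and $F^{-1}$ are rational and causal, $F(\infty)=I$, and $\Sigma\succ0$.

Apply this to $\Phi_y$, and write $\Sigma=LDL^T$, with $D$ diagonal and $L$ unit lower triangular in the order of increasing $f_j$. Put
$$H=I-L^{-1}F^{-1},\qquad e=(I-H)y .$$
Then $\Phi_e=D$, and both $H$ and $(I-H)^{-1}=FL$ are causal. The matrix $H(\infty)=I-L^{-1}$ is strictly triangular, so the LDIM is admissible. The position of $y_j(t)$ is $t+f_j$, and a direct feedthrough from $i$ to $j$ requires $f_i<f_j$. Hence $d$ is valid for this explanation.

c) The function $\det A=\det(I-H)/\prod_jG_j$ is causal and has a causal inverse. It equals $1$ at infinity, because $H(\infty)$ is nilpotent. Thus $\log|\det A|$ has mean zero on the unit circle, and (4) follows from $A\Phi_xA^*=\operatorname{diag}(\sigma_j^2)$.

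### D. Proof of Theorem IV.3

The map $\lambda$ is locally constant on schedules. By continuity, it suffices to prove (7) when the segment from $d$ to $d'$ crosses the hyperplanes $d_i-d_j\in\mathbb Z$ one at a time. Put $\Delta=d'-d$.

At a crossing, label the two nodes so that $\Delta_j>\Delta_i$. Each sample of $j$ moves from just before a sample of $i$ to just after it. Only $\lambda_i$ and $\lambda_j$ can change. The cut preceding a sample of $j$ grows, so $\lambda_j$ decreases by some $h\ge0$. By (4), $\lambda_i$ increases by $h$. The crossing contributes $-h(\Delta_j-\Delta_i)\le0$ to (7). Summing over the crossings proves the inequality.

For the second assertion, we use the center-of-gravity method. Normalize $d_n=0$, and start from the cube $[-B-1,B+1]^{n-1}$. The hyperplanes divide it into open simplices of volume $1/(n-1)!$. One of these contains the normalized valid schedule of Appendix C, and so consists of valid schedules.

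Let $\lambda^*_j=\log\sigma_j^2$. At each step, compute $\lambda(d)$, using $n$ filters, at a schedule $d$ close to the centroid of the current convex body. If $\lambda(d)=\lambda^*$, then $d$ is valid by Proposition III.2. Otherwise, (7) shows that every valid $d^*$ satisfies
$$(d^*-d)^T\big(\lambda^*-\lambda(d)\big)\le0 .$$
This is a proper half-space in the first $n-1$ coordinates, because the entries of $\lambda^*-\lambda(d)$ sum to zero. Intersect the body with it.

Grünbaum's theorem [24] states that a half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. For $d$ close enough to the centroid, the volume is therefore multiplied by at most $2/3$. The simplex is never removed, so there are at most
$$\log_{3/2}\big((2B+2)^{n-1}(n-1)!\big)$$
unsuccessful steps. This gives the stated bound.

### E. Proof of Theorem IV.4

Let $\Gamma$ and $\hat\Gamma$ be the true and estimated covariance matrices of the window. We first show that, with probability at least $1-\alpha$,

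$$|a^T(\hat\Gamma-\Gamma)a|\le\rho\,a^T\Gamma a \tag{9}$$

for every $a$ with at most $k+1$ nonzero entries.

Fix such an $a$ with $a^T\Gamma a=1$, so that $\|a\|^2\le1/\phi$. Applying $a$ to successive shifts of the window gives a stationary Gaussian sequence with unit variance. By the Cauchy–Schwarz inequality, its spectral density is at most $K=\kappa(k+1)$. The covariance matrix of $N$ consecutive terms thus has eigenvalues $\ell_i\in[0,K]$ with sum $N$.

By [25, Lemma 1], for independent standard normal variables $\xi_i$ and $\ell_i\ge0$,
$$\Big|\sum_i\ell_i(\xi_i^2-1)\Big|\le2\|\ell\|_2\sqrt s+2\|\ell\|_\infty s$$
with probability at least $1-2e^{-s}$. For $N\ge64Ks/\rho^2$, this yields
$$|a^T\hat\Gamma a-1|\le2\sqrt{Ks/N}+2Ks/N\le\rho/2 .$$

There are at most $M^{k+1}$ maximal supports. On each, the unit sphere of the norm defined by $\Gamma$ has a $1/4$-net of at most $9^{k+1}$ points. The maximum of the absolute value of a quadratic form on the sphere is at most twice its maximum on the net. A union bound with $s=(k+1)\log(9M)+\log(2/\alpha)$ proves (9).

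On this event, (8) has two consequences for a tested sample $u=(j,t)$.

1. If $C$ contains every sample with a nonzero coefficient in (2), then $\hat v(u\mid C)\le\theta_j$.
2. If $\hat v(u\mid C)\le\theta_j$, then $v(u\mid C)<\sigma_j^2+\phi b^2$.

For square-summable coefficients $g_w$, we have

$$\Big\|\sum_w g_wx(w)\Big\|^2\ge\phi\sum_wg_w^2. \tag{10}$$

Applied to (2), this gives $\sigma_i^2\ge\phi$, and hence $\phi b^2\le\gamma_j$. Properties 1 and 2 therefore supply everything that the proof of Theorem IV.1 uses about the test. The algorithm stops within $B+1$ rounds, so it stays inside the window, and its final schedule $d$ is valid.

It remains to check the link decisions. If $i$ is not a parent of $j$, property 1 still applies after node $i$ is deleted, so no link is declared.

If $i$ is a parent, consider any predictor from $P_d(u)$ that omits node $i$. Its residual is $\varepsilon(u)$ plus an element of $\mathcal X(P_d(u))$ whose coefficient on $(i,t-\delta_{ji})$ is $\beta_{ji}$. These two terms are orthogonal, so (10) gives an error of at least $\sigma_j^2+\phi b^2$. By property 2, the link is declared.
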